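# Minimal-energy population dynamics are universal and generically chaotic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as DICE and Action Matching replace the motion of individual samples by the flow of least kinetic energy that reproduces their time marginals. This is expected to simplify the dynamics. We ask which flows it produces when the samples already move in the simplest possible way. For samples that share one constant velocity on the torus $\mathbb T^d$, every smooth volume-preserving flow that advances strictly in one coordinate occurs as the minimal-energy flow in the moving frame. The realization is exact up to a smooth change of variables, and in dimension three it yields a complete classification of the flows without rest points. Chaos is also the typical outcome. The minimal-energy flow has a horseshoe for an open and dense set of time-periodic populations on $\mathbb T^2$, and likewise for translating populations on $\mathbb T^3$ without rest points. Minimizers of the DICE loss inherit this chaos at all sufficiently small time steps. The key step is to show that every small perturbation of a generic nonvanishing vector field is a gradient in suitable coordinates.

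## 1. Introduction

### 1.1 Population dynamics when the sample dynamics are simple

The Discrete Inverse Continuity Equation (DICE) method of Blickhan, Berman, Stuart and Peherstorfer (2025) learns a process $X(t)$ from its time marginals. Its target is the vector field of least kinetic energy that transports these marginals. This field is a gradient $\nabla s^*$, and new samples $\widehat X(t)$ are generated by following it. One argument for the method is that it discards complexity. The particles of an incompressible fluid may move chaotically, but if they are spread uniformly, their law does not change and the generated samples stand still.

We look at the reverse situation. Let all samples on a torus travel with the same constant velocity, starting from a nonuniform density. A nonzero constant field is not a gradient on the torus, so the generated samples cannot follow these straight lines. Alternatively, let every sample move periodically with period one. In both cases there is no complexity to discard. *Which dynamics does the minimal-energy field generate then?*

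One might expect simple dynamics, because the field has no vorticity and its energy is as small as possible. We show that these two properties impose almost no restriction, and that the generated trajectories are typically chaotic.

### 1.2 Literature review

**Minimal-energy fields.** The field $\nabla s^*$ is the tangent vector to the curve of marginals in Wasserstein space (Ambrosio et al., 2005). It is also the target of Action Matching (Neklyudov et al., 2023). Berman et al. (2026), building on an example of Gigli, show that rotating planar Gaussian mixtures can require highly oscillatory potentials. Their concern is the spatial regularity of the field. Ours is the long-time behavior of its trajectories when the field is smooth.

**Holonomy of optimal transport.** Closest to our work are the papers of Abdelgalil and Georgiou (2024, 2026a, 2026b). They prove that every map in the identity component of the measure-preserving diffeomorphisms is the holonomy of some piecewise geodesic loop of densities (2026b, Corollary 4). In particular, some loops generate chaos. Their loop is designed for the given map. We prove a realization theorem in which the loop must be a rigid translation of one density. We also determine what happens near a generic loop, which surjectivity of the holonomy does not decide.

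**Periodic conductors and Darcy flow.** For a translating population, the minimal-energy field solves the cell problem of a periodic medium with scalar conductivity. Briane et al. (2014) study which given gradient fields solve such a problem. Lester et al. (2024) argue that these flows are integrable in the absence of rest points, because their helicity density vanishes. Theorems 8 and 11 show that vanishing helicity density implies no such restriction in periodic media.

**Realization theorems.** Tao (2017) characterizes the flows that embed in potential wells of higher dimension. Berger et al. (2023) approximate area-preserving disc maps by renormalized return maps of Beltrami fields. Plakhov et al. (2017) realize diffeomorphisms of parallel light beams by systems of mirrors, a discontinuous analogue of the gates in Section 4. Our realizations are exact, include the time parametrization, and keep the dimension and the flat metric fixed.

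### 1.3 Our approach: Solving for the coordinates and the potential together

**A local step.** Given a field $W$ and a small perturbation $V$, we look for a change of variables that turns $W+V$ into $W+\nabla k$. This is an underdetermined system. We reduce its linearization to linear algebra by the device of Nash (1956), in the form developed by Gromov (1986, Section 2.3.8). We then apply the Nash–Moser theorem as formulated by Hamilton (1982). The reduction needs a nondegeneracy condition, and we prove that generic populations satisfy it.

**A global step.** The condition fails for the uniform flow. We therefore perturb the uniform flow and later undo the perturbation, as in the return method of Coron (1992). Stacking many such layers produces any return map. An explicit radial gradient field shrinks the layers so that they fit into one period of the torus.

### 1.4 Summary of contributions

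- Near a generic population, every nearby density-preserving flow is smoothly conjugate to the minimal-energy flow of a nearby population (Theorem 6).
- Uniform translations generate all volume-preserving flows on $\mathbb T^d$ that advance strictly in one coordinate. For $d=3$ this classifies the generated flows without rest points (Theorem 8).
- Horseshoes are open and dense in the $C^\infty$ topology, in the lowest dimensions where they can occur (Theorem 11).
- The chaos persists for DICE minimizers at finite time steps, uniformly in the time horizon (Proposition 12).

### 1.5 Outline

Section 2 introduces the two classes of populations. Section 3 contains the local theory and Section 4 the global realization theorem. Section 5 treats generic chaos and finite time steps, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Populations with simple sample dynamics

Section 2.1 recalls the minimal-energy field. Section 2.2 introduces periodic and translating populations, and Section 2.3 discusses changes of variables.

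### 2.1 Minimal-energy fields and DICE

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Unless stated otherwise, all objects are $C^\infty$, and "small", "open" and "dense" refer to the $C^\infty$ topology. A density is positive and has integral one. The symbols $\nabla$ and $D$ denote spatial derivatives.

For a curve of densities $\rho(t)$, the minimal-energy field and the generated samples are defined by
$$
\partial_t\rho+\nabla\cdot(\rho\nabla s^*)=0,\qquad \frac{d}{dt}\widehat X=\nabla s^*(t,\widehat X). \tag{1}
$$
The first equation is elliptic in $s^*$ and determines $\nabla s^*$ uniquely.

On a grid $0=t_0<\dots<t_K=T$, a minimizer $\hat s$ of the DICE loss satisfies
$$
-\nabla\cdot\big(\rho(t_j)\nabla\hat s(t_j)\big)=\frac{\rho(t_{j+1})-\rho(t_{j-1})}{t_{j+1}-t_{j-1}},\qquad j=0,\dots,K, \tag{2}
$$
with $t_{-1}=t_0$ and $t_{K+1}=t_K$ (Blickhan et al., 2025, Proposition 1). We interpolate $\hat s$ linearly in time and write $\Delta t_{\max}$ for the largest step.

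### 2.2 Periodic and translating populations

**Periodic populations.** Let $\mathcal D_{\rm per}$ be the set of 1-periodic curves of densities. Each is the law of a process all of whose paths are 1-periodic. Indeed, the construction of Moser (1965) along the segment from $\rho(0)$ to $\rho(t)$ gives a smooth 1-periodic family of diffeomorphisms $G_t$ with $G_0=\mathrm{id}$ and $(G_t)_\#\rho(0)=\rho(t)$. One takes $X(t)=G_t(X(0))$. In this case we put $c=0$ and $W_\rho=\nabla s^*$.

**Translating populations.** Fix $c\in\mathbb R^d\setminus\{0\}$. Let $X(t)=X(0)-ct$, where $X(0)$ has density $\rho$. Then (1) is solved by $s^*(t,x)=s(x+ct)$, where
$$
\nabla\cdot(\rho W_\rho)=0,\qquad W_\rho=c+\nabla s. \tag{3}
$$
In the moving frame $Y=\widehat X+ct$, the generated samples follow $\dot Y=W_\rho(Y)$. Let $\mathcal D_c$ be the set of densities for which $W_\rho$ has no zero. It is open and contains the uniform density.

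**Common notation.** We treat both cases together and write $\mathcal D$ for $\mathcal D_{\rm per}$ or $\mathcal D_c$.

- In the periodic case, all objects are 1-periodic in $t$. We set $M=\mathbb T\times\mathbb T^d$ and $\bar b=(1,b)$ for a field $b$.
- In the translating case, all objects are independent of $t$. We set $M=\mathbb T^d$ and $\bar b=b$.

Thus $\bar W_\rho$ is a nowhere vanishing vector field on $M$ for every $\rho\in\mathcal D$.

### 2.3 Changes of variables and cross-sections

A field $b$ and a density $m$ form a *transport couple* if $\partial_tm+\nabla\cdot(mb)=0$. A change of variables is a family $\Psi=(\Psi_t)$ of diffeomorphisms of $\mathbb T^d$, periodic or constant in $t$ according to the case. It acts by
$$
\Psi_*b=(\partial_t\Psi+D\Psi\,b)\circ\Psi^{-1},\qquad \Psi_*m=(\Psi_t)_\#m .
$$
We call $b$ and $\Psi_*b$ *conjugate*. The map $\Psi$ sends trajectories of one to trajectories of the other and preserves time.

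**Lemma 1 (Recognizing minimal-energy fields).** *If $(b,m)$ is a transport couple and $\Psi_*b=c+\nabla s$ for some $s$, then $\Psi_*b=W_\rho$ with $\rho=\Psi_*m$.*

*Proof.* The pair $(\Psi_*b,\Psi_*m)$ is a transport couple, and the gradient that solves (1) or (3) is unique. ∎

A *global cross-section* of $\bar b$ is given by a map $\varphi:M\to\mathbb T$ with positive derivative along $\bar b$. The flow then has a return map on $\Sigma=\{\varphi=0\}$.

**Lemma 2 (Cross-sections).** *For $\rho\in\mathcal D$, the field $\bar W_\rho$ has a global cross-section. If a field on $\mathbb T^3$ has a global cross-section, then after a diffeomorphism of $\mathbb T^3$ one can take $\varphi=x_3$.*

*Proof.* In the periodic case take $\varphi=t$. In the translating case we follow Tischler (1970). Choose $\ell\in\mathbb Z^d$ and $\lambda>0$ with $|\ell/\lambda-c|<\min|W_\rho|$, and take $\varphi=\ell\cdot x+\lambda s$.

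For the second claim, $\varphi$ is a fibration, and its class $\ell\in\mathbb Z^3$ is nonzero. After dividing a lift of $\varphi$ by a positive integer, $\ell$ is primitive. The homotopy exact sequence shows that the fiber is connected with fundamental group $\mathbb Z^2$, so it is a torus. The monodromy acts trivially on this group because $\pi_1(\mathbb T^3)$ is abelian. It is therefore isotopic to the identity, and the fibration is trivial. ∎

## 3. Turning perturbations into gradients

Section 3.1 gives a condition under which every small perturbation of a field is conjugate to a gradient perturbation. Section 3.2 shows that generic populations satisfy it.

### 3.1 Free vector fields

For a field $W$, write
$$
\partial_W=\partial_t+W\cdot\nabla,\qquad \mathcal L_W\eta=\partial_W\eta-DW\,\eta .
$$
Define symmetric matrix fields by
$$
A_0=I,\qquad A_{j+1}=\partial_WA_j-DW\,A_j-A_j\,DW^\top . \tag{4}
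$$
These are the iterated Lie derivatives of the inverse Euclidean metric along the flow. Put $J=\dim M+d(d+3)/2$. We call $W$ *free* at a point of $M$ if the pairs
$$
(A_j,\nabla\cdot A_j),\qquad j=1,\dots,J,
$$
span $\mathrm{Sym}_d\times\mathbb R^d$ at that point. Freeness on a compact set is an open condition.

Let $\Omega$ be either $M$ or a compact domain in $M$ with smooth boundary.

**Lemma 3 (The linearized problem).** *If $W$ is free on $\Omega$, then the equation*
$$
\nabla k+\mathcal L_W\eta=V \tag{5}
$$
*has a solution $(k,\eta)$ on $\Omega$ given by linear differential operators applied to $V$. Their coefficients are smooth functions of finitely many derivatives of $W$.*

*Proof.* Since $\nabla\partial_Wq=\partial_W\nabla q+DW^\top\nabla q$, we have
$$
\mathcal L_W(A_j\nabla q)=A_{j+1}\nabla q+A_j\nabla\partial_Wq .
$$
Induction on $j$ gives
$$
A_j\nabla q=\nabla(-\partial_W)^jq+\mathcal L_W\sum_{i=0}^{j-1}A_i\nabla(-\partial_W)^{j-1-i}q. \tag{6}
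$$
At each point, let $(q_1,\dots,q_J)$ be the solution of least norm of the linear system
$$
\sum_jq_jA_j=0,\qquad \sum_jq_j\,\nabla\cdot A_j=-V .
$$
Freeness says that this system has full rank. Taking the divergence of the first equation and using the second gives $\sum_jA_j\nabla q_j=V$. Now apply (6) to each $q_j$ and sum. ∎

**Proposition 4 (Free fields absorb small perturbations).** *Let $W$ be free on $\Omega$. For every sufficiently small field $V$ supported in $\Omega$, there are a function $k$ and a field $\psi$, both supported in $\Omega$, such that*
$$
(\mathrm{id}+\psi)_*(W+V)=W+\nabla k .
$$
*The pair $(k,\psi)$ can be taken in any prescribed neighborhood of zero if $V$ is small enough.*

The proof is in Appendix A.1.

### 3.2 Local universality at generic populations

**Proposition 5 (Freeness is generic).**

1. *Let $\bar W$ have no zero on $\Omega$, and let $U\supset\Omega$ be open. There are arbitrarily small $k\in C_c^\infty(U)$ such that $W+\nabla k$ is free on $\Omega$.*
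2. *The set $\mathcal F=\{\rho\in\mathcal D: W_\rho\text{ is free on }M\}$ is open and dense in $\mathcal D$.*

The proof is in Appendix A.2. The second part needs an additional argument because $W_\rho$ depends nonlocally on $\rho$.

**Theorem 6 (Local universality).** *Let $\rho$ belong to the open and dense set $\mathcal F$. For every transport couple $(b,m)$ sufficiently close to $(W_\rho,\rho)$, there are $\rho'\in\mathcal D$ and a change of variables $\Psi$ with*
$$
\Psi_*b=W_{\rho'},\qquad \Psi_*m=\rho' .
$$
*The pair $(\rho',\Psi)$ can be taken in any prescribed neighborhood of $(\rho,\mathrm{id})$ if $(b,m)$ is close enough.*

*Proof.* Apply Proposition 4 with $\Omega=M$ and $V=b-W_\rho$, and then Lemma 1. ∎

Thus, near a generic population, having minimal energy places no condition on the dynamics beyond preserving a density.

**Remark 7.** Some populations must be excluded. Equation (3) gives
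$$
c\cdot\int W_\rho\,\rho=\int|W_\rho|^2\rho=|c|^2-\int|\nabla s|^2\rho\le|c|^2 .
$$
Changes of variables near the identity preserve the mean velocity $\int b\,m$. The couples $((1+\epsilon)c,1)$ with $\epsilon>0$ therefore show that the conclusion of Theorem 6 fails at the uniform density.

## 4. The flows generated by a uniform translation

Section 4.1 states the global realization theorem. Section 4.2 reduces it to a construction in a slab.

### 4.1 Realization and classification

**Theorem 8 (Global universality).** *Let $d\ge2$. Let $b$ be a time-independent field on $\mathbb T^d$ that preserves a density and satisfies $b\cdot e_d>0$. For every sufficiently large $\kappa$, there is a density $\rho\in\mathcal D_{\kappa e_d}$ such that $W_\rho$ is conjugate to $b$.*

*For $d=3$, a nowhere vanishing field is conjugate to $W_\rho$ for some translating population if and only if it preserves a density and has a global cross-section.*

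For example, take $b=(b',1)$, where $b'$ is any steady incompressible flow on $\mathbb T^{d-1}$. The particle motion that the minimal-energy field removes from a uniform fluid then reappears, exactly, in a model of samples that move on parallel lines.

The chaos can also involve almost every sample.

**Corollary 9 (Ergodic samples from straight lines).** *For every $d\ge3$, there are $c\in\mathbb Z^d$ and $\rho\in\mathcal D_c$ with the following properties. The map $X(0)\mapsto X(1)$ is the identity. The map $\widehat X(0)\mapsto\widehat X(1)$ is ergodic with respect to $\rho$ and has positive metric entropy. In particular, almost every generated trajectory has a positive Lyapunov exponent.*

The proof is in Appendix A.4.

### 4.2 Gates

Put $n=d-1$ and write points as $(x,z)$ with $x\in\mathbb T^n$. A *gate* of height $H$ is a function $h$ on $\mathbb T^n\times[0,H]$ such that $\partial_zh>0$ everywhere and $\nabla h=e_d$ near both faces.

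The trajectory of $\nabla h$ that starts at $(x,0)$ reaches a point $(P(x),H)$ after a time $r(x)$. We call $P$ the *transit map*, $r$ the *transit time*, and $(P,r)$ the *data* of the gate. The constant $h(\cdot,H)-h(\cdot,0)$ is its *rise*.

**Proposition 10 (Gates with prescribed data).** *Let $P$ be a diffeomorphism of $\mathbb T^n$ isotopic to the identity, and let $r$ be a positive function on $\mathbb T^n$. For every sufficiently large $\kappa$, there is a gate of height one and rise $\kappa$ with data $(P,r)$.*

The proof is in Appendix A.3.

*Proof of Theorem 8.* Let $P$ and $r$ be the return map and return time of $b$ on $\{z=0\}$. Parametrizing the trajectories by $z$ gives an isotopy from the identity to $P$. Let $h$ be the gate of Proposition 10. Then $s=h-\kappa z$ is a smooth function on $\mathbb T^d$, and $W=\kappa e_d+\nabla s$ has the same return map and return time as $b$.

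Write $\Phi^b$ and $\Phi^W$ for the two flows. The formula $\Psi(\Phi^b_t(x,0))=\Phi^W_t(x,0)$ therefore defines a diffeomorphism with $\Psi_*b=W$. Lemma 1 gives the first claim. The second follows from the first, equation (3) and Lemma 2. ∎

## 5. Chaos is generic

Section 5.1 treats the exact minimal-energy flow, and Section 5.2 treats DICE minimizers at finite time steps. In both, $\mathcal D$ is either $\mathcal D_{\rm per}$ with $d=2$, or $\mathcal D_c$ with $d=3$ and any $c\ne0$. Thus $M$ is a three-torus.

### 5.1 Horseshoes for generic populations

We say that $\rho$ *generates a horseshoe* if $\bar W_\rho$ has a hyperbolic periodic orbit with a transverse homoclinic orbit. This implies positive topological entropy.

**Theorem 11 (Generic chaos).** *The populations that generate a horseshoe form an open and dense subset of $\mathcal D$.*

*Moreover, suppose that $\bar W_\rho$ has an elliptic periodic orbit, that is, one with nonreal multipliers. Then $\rho$ is a limit of populations whose generated samples have a positive Lyapunov exponent with positive probability.*

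The proof is in Appendix A.4. It uses Theorem 6 to transfer known results on area-preserving maps.

The dimensions cannot be lowered. For a periodic population on $\mathbb T^1$, the period map preserves a density and is conjugate to a rotation. For a translating population on $\mathbb T^2$, the field $W_\rho$ defines a flow on a surface, which has zero entropy (Young, 1977).

### 5.2 Chaos of DICE minimizers at finite time steps

Two trajectories are *$(T,\epsilon)$-separated* if their distance exceeds $\epsilon$ at some time in $[0,T]$. The sample dynamics of Section 2.2 have uniformly Lipschitz flow maps. They therefore admit at most $C\epsilon^{-d}$ pairwise separated trajectories, however large $T$ is.

**Proposition 12 (Accurate models are chaotic).** *Let $\rho\in\mathcal D$ generate a horseshoe. There are $\delta,\epsilon,\gamma>0$ such that the following holds for every $T>0$. If $v$ is continuous, Lipschitz in space, and satisfies $|v-\nabla s^*|\le\delta$ on $[0,T]\times\mathbb T^d$, then $v$ has at least $e^{\gamma T}$ pairwise $(T,\epsilon)$-separated trajectories.*

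*This applies to the DICE minimizer $v=\nabla\hat s$ whenever $\Delta t_{\max}$ is below a threshold independent of $T$.*

The proof is in Appendix A.5.

## 6. Conclusions

Minimizing kinetic energy does not select simple trajectories. Near generic periodic or translating populations, it places no restriction on the dynamics beyond preserving a density. A uniform translation already generates every volume-preserving flow on $\mathbb T^3$ that has a global cross-section. Chaos seen in generated samples is therefore no evidence of chaos in the data, and it cannot be removed by refining the time grid.

The results have three limits. We do not treat translating populations whose field $W_\rho$ has zeros. The generic statement concerns topological chaos, and we obtain chaos for almost every sample only for particular densities. Finally, we use exact marginals, so Proposition 12 covers a network trained on finitely many samples only when its error is uniformly small.

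## Appendix A. Proofs

### A.1 Free fields absorb small perturbations

We use the following results of Hamilton (1982).

- The space $C^\infty_\Omega$ of smooth functions supported in $\Omega$ is a tame Fréchet space (Section II.1.3).
- Nonlinear differential operators, composition with diffeomorphisms, and inversion of diffeomorphisms are smooth tame maps (Sections II.2.2–2.3).
- A smooth tame map from an open subset of a tame space to a tame space is locally surjective if its derivative has a smooth tame family of right inverses on that subset (Theorem III.1.1.3).

*Proof of Proposition 4.* For small $(k,\psi)\in C^\infty_\Omega\times(C^\infty_\Omega)^d$, put $\Psi=\mathrm{id}+\psi$ and $Y=W+\nabla k$. The map $\Psi$ is a change of variables that is the identity outside $\Omega$, and $Y$ is free on $\Omega$. Define
$$
\mathcal N(k,\psi)=Z-W,\qquad\text{where}\quad D\Psi\,Z+\partial_t\Psi=Y\circ\Psi .
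$$
This is a smooth tame map into $(C^\infty_\Omega)^d$ with $\mathcal N(0,0)=0$. The equation to be solved is $\mathcal N(k,\psi)=V$.

Differentiate the equation for $Z$ in a direction $(\dot k,\dot\psi)$, and write $\dot\psi=-\eta\circ\Psi$. The chain rule gives $D\dot\psi\,Z+\partial_t\dot\psi=-(\partial_Y\eta)\circ\Psi$. Hence
$$
D\Psi\,\dot Z=(\nabla\dot k+\mathcal L_Y\eta)\circ\Psi .
$$
Given $\dot Z$, apply Lemma 3 to the field $Y$ and the right-hand side $(D\Psi\,\dot Z)\circ\Psi^{-1}$. This produces $(\dot k,\eta)$ and hence $(\dot k,\dot\psi)$. The solution vanishes to infinite order on $\partial\Omega$, because it is obtained by differential operators. It therefore extends by zero.

Each step is smooth tame in $(k,\psi,\dot Z)$. We have thus constructed a smooth tame family of right inverses of $D\mathcal N$ near zero. Hamilton's theorem, applied on an arbitrarily small neighborhood of zero, proves the claim. ∎

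### A.2 Freeness is generic

*Proof of Proposition 5.*

**Step 1: A criterion.** Let $\bar W$ have no zero on $\Omega$. Consider a smooth family $W_a=W+\nabla k_a$, with $a$ near zero in $\mathbb R^N$ and $W_0=W$. Call the family *rich* if, at every point of $\Omega$, the $(J+1)$-jets of the fields $\partial_{a_i}W_a|_{a=0}$ span the space of all $(J+1)$-jets of gradient fields. Jets are taken in all variables of $M$. We claim that in a rich family, $W_a$ is free on $\Omega$ for almost every small $a$.

Let $\mathbb S$ be the unit sphere of $\mathrm{Sym}_d\times\mathbb R^d$. For $y\in M$ and $(S,p)\in\mathbb S$, put
$$
E_j(a,y,S,p)=\operatorname{tr}(SA_j)+p\cdot(\nabla\cdot A_j),\qquad j=1,\dots,J,
$$
where $A_j$ is computed from $W_a$ at $y$. The field $W_a$ fails to be free at $y$ exactly when $E=(E_1,\dots,E_J)$ vanishes for some $(S,p)$.

By induction in (4),
$$
A_j=-\partial_W^{\,j-1}(DW+DW^\top)+R_j,
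$$
where $R_j$ is a polynomial in derivatives of $W$ of order at most $j-1$.

Fix $y\in\Omega$ and $(S,p)\in\mathbb S$. Choose a local affine function $\ell$ on $M$ that vanishes at $y$, and put $\zeta=\nabla\ell$ and $\omega=\partial_W\ell(y)$. Since $\bar W(y)\ne0$, we can arrange $\omega\ne0$ together with the condition on $\zeta$ in the relevant case below.

- Suppose $p\ne0$. Choose $p\cdot\zeta\ne0$ and vary $W$ in the direction $\nabla\ell^{j+2}/(j+2)!$. At $y$, the variation of $E_i$ is zero for $i<j$. The variation of $E_j$ is $-2\omega^{j-1}|\zeta|^2\,p\cdot\zeta$.
- Suppose $p=0$. Choose $\zeta^\top S\zeta\ne0$ and vary $W$ in the direction $\nabla\ell^{j+1}/(j+1)!$. At $y$, the variation of $E_i$ is zero for $i<j$. The variation of $E_j$ is $-2\omega^{j-1}\zeta^\top S\zeta$.

In both cases the $J$ variations form an invertible triangular matrix. Since $E$ depends only on the $(J+1)$-jet of $W_a$, richness implies that $\partial_aE$ is surjective at $a=0$. By compactness it remains surjective for small $a$, for $y$ in an open neighborhood of $\Omega$, and for all $(S,p)$.

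The zero set of $E$ in this region is a manifold of dimension
$$
N+\dim M+\tfrac12d(d+3)-1-J=N-1 .
$$
Its projection to the parameter $a$ has measure zero, which proves the claim.

For part 1, take $k_a=\sum_ia_ik^{(i)}$. Here the $k^{(i)}\in C_c^\infty(U)$ are finitely many local monomials multiplied by cutoff functions, chosen so that the family is rich.

**Step 2: Varying the population.** Openness in part 2 follows from the continuity of $\rho\mapsto W_\rho$. For density, fix $\rho$ and put $W=W_\rho$. Consider populations $\rho(1+\sum_i a_i\sigma_i)$ with $\int\sigma_i\rho\,dx=0$. Their fields depend smoothly on $a$. The variation in a direction $\sigma$ is $\nabla k_\sigma$, where
$$
\nabla\cdot(\rho\nabla k_\sigma)=-\rho\,\partial_W\sigma. \tag{7}
$$
It suffices to show that the fields $\nabla k_\sigma$ attain every $(J+1)$-jet of a gradient at any given point. By compactness of $M$, finitely many $\sigma_i$ then give a rich family, and Step 1 applies.

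**Step 3: The periodic case.** Fix a time $t_0$, an integer $j\ge0$ and a function $q$ on $\mathbb T^d$. Let $\chi$ be a cutoff equal to one near $t_0$, and take
$$
\sigma=-\chi(t)\,\frac{(t-t_0)^{j+1}}{j+1}\,\frac{\nabla\cdot(\rho\nabla q)}{\rho}.
$$
Then $\int\sigma\rho\,dx=0$ for every $t$. Near $t_0$, equation (7) gives
$$
\nabla k_\sigma=(t-t_0)^j\nabla q+(t-t_0)^{j+1}\nabla\tilde q(t,x)
$$
with $\tilde q$ smooth. We can therefore prescribe the Taylor coefficients in $t$ one after another.

**Step 4: The translating case.** Constants do not contribute to (7), so we may allow all $\sigma$. Suppose that some jet at $y$ is not attained. Then there is a nonzero distribution $\mu$, supported at $y$, that annihilates the constants and every $k_\sigma$.

Let $u$ be a distributional solution of $\nabla\cdot(\rho\nabla u)=\mu$ on $\mathbb T^d$. By (3) and (7),
$$
0=\langle\mu,k_\sigma\rangle=-\langle u,\nabla\cdot(\sigma\rho W)\rangle=\langle W\cdot\nabla u,\sigma\rho\rangle
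$$
for all $\sigma$. Hence $W\cdot\nabla u=0$.

By elliptic regularity, $u$ is smooth away from $y$. Since $W(y)\ne0$ and $u$ is invariant under the flow, $u$ is also smooth near $y$. Thus $\mu$ is smooth and supported at a point, so $\mu=0$. This is a contradiction. ∎

### A.3 Construction of gates

We first record how to change transit data by a perturbation that need not be a gradient.

**Lemma 13 (Perturbing a flow box).** *Consider the field $w\,\partial_\tau$ on $\mathbb T^n\times[0,1]$, where $w>0$, with transit time $r(x)=\int_0^1w(x,\tau)^{-1}d\tau$. Let $(Q,f)$ be a diffeomorphism and a function close to $(\mathrm{id},0)$, and equal to $(\mathrm{id},0)$ outside a closed set $B$.*

*There is a perturbation supported in $B\times[\frac13,\frac23]$ that changes the transit data to $(Q,r+f)$. It tends to zero as $(Q,f)\to(\mathrm{id},0)$. If $w$ is constant and $f=0$, it has no $\tau$-component.*

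*Proof.* Let $\beta$ equal zero on $[0,\frac13]$ and one on $[\frac23,1]$. Define
$$
\Theta(x,\tau)=\big(x+\beta(\tau)(Q(x)-x),\,\tau\big),\qquad g=r+f-\int_0^1\frac{d\tau}{w\circ\Theta},\qquad \frac1{\tilde w}=\frac1{w\circ\Theta}+\beta'g .
$$
The field $\Theta_*(\tilde w\,\partial_\tau)$ has trajectories $\tau\mapsto\Theta(x,\tau)$ and transit time $\int_0^1\tilde w^{-1}d\tau=r+f$. It equals $w\,\partial_\tau$ outside $B\times[\frac13,\frac23]$. If $w$ is constant and $f=0$, then $g=0$ and $\tilde w=w$. ∎

We use three operations on gates.

- **Stacking.** Placing a gate with data $(P_2,r_2)$ on top of one with data $(P_1,r_1)$, and adjusting an additive constant, gives the data $(P_2\circ P_1,\;r_1+r_2\circ P_1)$. Heights and rises add.
- **Reflection.** The gate $-h(x,H-z)$ has the reflected and reversed trajectories of $h$. Its data are $(P^{-1},r\circ P^{-1})$.
- **Rescaling the speed.** For $\Lambda>0$, the function $\Lambda h$ has data $(P,r/\Lambda)$. To make it a gate, attach two layers on which the potential depends only on $z$ and its slope passes monotonically between $1$ and $\Lambda$. Their heights and their constant transit times can be arbitrarily small.

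Let $B_R\subset\mathbb T^n$ be the open ball of radius $R$ about zero.

**Lemma 14 (Gates near the identity).** *Let $0<H<1$.*

1. *There is a positive function $r_*<2H$ such that all pairs near $(\mathrm{id},r_*)$ are data of gates of height $H$.*
2. *Every $Q$ near the identity with support in $\bar B_{1/8}$ is the transit map of a gate of height $H$ that equals $z$ outside $B_{1/4}\times[0,H]$.*

*Proof.* Put $H'=H/2$ and regard the slab of height $H'$ as part of $\mathbb T^d$. For part 1, let $U=\mathbb T^n\times(0,H')$ and $\Omega=\mathbb T^n\times[H'/3,2H'/3]$. For part 2, let $U=B_{1/4}\times(0,H')$, and let $\Omega\subset U$ be a compact smooth domain containing $\bar B_{1/6}\times[H'/3,2H'/3]$.

By Proposition 5, there is $k_0\in C_c^\infty(U)$ such that the gradient of $h_0=z+k_0$ is free on $\Omega$. We take $k_0$ so small that $h_0$ is a gate whose data $(P_0,r_0)$ satisfy $r_0<2H'$, and that trajectories starting in $\bar B_{1/8}$ stay above $B_{1/6}$.

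Label each trajectory by its entry point and use $\tau=z/H'$ along it. Lemma 13 gives a small perturbation, supported in $\Omega$, that changes the data to $(P_0\circ Q,r_0+f)$. In part 2 we take $f=0$.

Proposition 4 conjugates the perturbed field to $\nabla(h_0+k)$, with $k$ small and supported in $\Omega$. The conjugacy is the identity near both faces, so $h_0+k$ is a gate with the same data. Stacking the reflection of $h_0$ on top gives the data
$$
(Q,\;r_0+f+r_0\circ Q).
$$
This proves both parts, with $r_*=2r_0$. ∎

**Lemma 15 (Thin gates with any transit map).** *Every diffeomorphism of $\mathbb T^n$ isotopic to the identity is the transit map of gates with arbitrarily small height and arbitrarily small maximal transit time.*

*Proof.* Let $\mathcal G$ be the set of maps realized by gates of arbitrarily small height. Stacking and reflection show that $\mathcal G$ is a group.

*Radial contractions.* Fix $0<\lambda<1$. Choose $0\le\chi\le1$ with $\chi=1$ on $[0,\frac1{16}]$ and $\chi=0$ on $[\frac19,\infty)$. For any $H>0$, choose $\beta\ge0$ in $C_c^\infty(0,H)$ with integral one, and put
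$$
w(\sigma,z)=(\log\lambda)\,\chi(\sigma)\,\beta(z).
$$
The field $(w(|x|^2,z)\,x,\,1)$ has a transit map $R_\lambda$ that does not depend on $H$ or $\beta$. It satisfies $R_\lambda(x)=\lambda x$ on $B_{1/4}$.

Solve the transport equation
$$
\partial_\sigma g=\tfrac12w\,\partial_zg,\qquad g(\tfrac19,z)=z .
$$
By the method of characteristics, each $g(\sigma,\cdot)$ is an increasing diffeomorphism of $[0,H]$ that is the identity near the endpoints. The function $h(x,z)=g(|x|^2,z)$, extended by $z$ outside $B_{1/3}$, is therefore a gate. Its gradient is $\partial_zg\,(wx,1)$, so its transit map is $R_\lambda$. Hence $R_\lambda\in\mathcal G$.

*Maps with small support.* Let $Q$ and its gate $h$ be as in part 2 of Lemma 14, with $H=\frac12$. The function $\lambda h(x/\lambda,z/\lambda)$, extended by $z$ outside $B_{\lambda/4}$, is a gate of height $\lambda/2$. Its transit map is $R_\lambda\circ Q\circ R_\lambda^{-1}$. Stacking it between thin gates for $R_\lambda$ and $R_\lambda^{-1}$ realizes $Q$ with height less than $\lambda$. Since $\lambda$ is arbitrary, $Q\in\mathcal G$. The same holds for balls with any center.

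*General maps.* Take a finite partition of unity $(\chi_i)$ subordinate to balls of radius $\frac18$. For $P$ near the identity, put $P_0=\mathrm{id}$ and
$$
P_i=\mathrm{id}+(\chi_1+\dots+\chi_i)(P-\mathrm{id}).
$$
Each $P_{i-1}^{-1}\circ P_i$ is near the identity and supported in one ball, and their product is $P$. Thus $\mathcal G$ contains a neighborhood of the identity, and hence every map isotopic to the identity. Rescaling the speed makes the transit time small. ∎

**Lemma 16 (Thin gates with approximately prescribed time).** *For every positive function $f$ on $\mathbb T^n$, there are gates whose heights tend to zero and whose data tend to $(\mathrm{id},f)$.*

*Proof.* Choose $\Lambda>\max(1/f)$. Choose $\omega\in C_c^\infty(0,1)$ with mean zero and minimum $-1$. For $0\le\alpha<\Lambda$, put
$$
I(\alpha)=\int_0^1\frac{d\sigma}{\Lambda+\alpha\,\omega(\sigma)} .
$$
Then $I(0)=1/\Lambda$, $I'(0)=0$ and $I''>0$. Moreover, $I(\alpha)\to\infty$ as $\alpha\uparrow\Lambda$, because $1+\omega$ has a zero of order at least two. Hence $\alpha(x)=I^{-1}(f(x))$ is smooth.

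Define
$$
\Theta(x,\sigma)=\Lambda\sigma+\alpha(x)\int_0^\sigma\omega,\qquad h_\epsilon(x,z)=\epsilon^2\,\Theta(x,z/\epsilon),\quad 0\le z\le\epsilon .
$$
In the variable $\sigma=z/\epsilon$, the trajectories of $\nabla h_\epsilon$ satisfy
$$
\frac{dx}{d\sigma}=\epsilon^2\frac{\nabla_x\Theta}{\partial_\sigma\Theta},\qquad \frac{dt}{d\sigma}=\frac1{\partial_\sigma\Theta}.
$$
By smooth dependence on parameters, their data converge in $C^\infty$ to $(\mathrm{id},I(\alpha))=(\mathrm{id},f)$. Near the faces, $\nabla h_\epsilon=\epsilon\Lambda e_d$. Attach layers as in the rescaling operation, with heights and transit times below $\epsilon$. ∎

*Proof of Proposition 10.* Put $\theta=\frac18\min\{1,\min r\}$. By Lemma 15, there is a gate with data $(P,r_P)$, where the height and $r_P$ are less than $\theta$. Let $r_*<2\theta$ be given by Lemma 14 with $H=\theta$. The function
$$
f=r-r_*-r_P-\theta
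$$
is positive. Lemma 16 gives gates of height less than $\theta$ with data $(P_\epsilon,r_\epsilon)\to(\mathrm{id},f)$. Put
$$
Q=P_\epsilon^{-1},\qquad \tilde r=r-r_P-\theta-r_\epsilon\circ Q .
$$
Then $(Q,\tilde r)\to(\mathrm{id},r_*)$. For small $\epsilon$, Lemma 14 gives a gate of height $\theta$ with exactly these data.

Stack the gates with data $(Q,\tilde r)$, $(P_\epsilon,r_\epsilon)$ and $(P,r_P)$, in this order. The result has data $(P,r-\theta)$, some rise $\kappa_1$, and height $1-H_0$ with $0<H_0<1$.

We finish with a layer of height $H_0$ on which the potential depends only on $z$. Its slope $a(z)>0$ must equal one near the ends and satisfy
$$
\int_0^{H_0}a\,dz=\kappa-\kappa_1,\qquad \int_0^{H_0}\frac{dz}{a}=\theta .
$$
The slopes that satisfy the first equation form a convex set. On this set, $\int a^{-1}$ is continuous along segments, is unbounded above, and has infimum $H_0^2/(\kappa-\kappa_1)$. Both equations can therefore be satisfied whenever $\kappa>\kappa_1+H_0^2/\theta$. ∎

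### A.4 Ergodic examples and generic chaos

*Proof of Corollary 9.* For $n\ge2$ there is a smooth volume-preserving Bernoulli diffeomorphism $P$ of $\mathbb T^n$ isotopic to the identity. For $n=2$, take the map of Katok (1979), which is built from a disc map equal to the identity on the boundary. For $n\ge3$, take the time-one map of the volume-preserving Bernoulli flow of Hu et al. (2004).

Let $(P_z)_{0\le z\le1}$ be an isotopy from the identity to $P$ that is constant near both ends, and let $v_z$ be its generating field. For an irrational $\alpha>0$, put $b=\alpha\,(v_z(x),1)$. This field preserves the density whose slice at height $z$ is $(P_z)_\#1$. Its flow is the suspension of $P$ with constant return time $1/\alpha$.

Since $P$ is weakly mixing, the flow is ergodic with eigenfrequencies $2\pi\alpha\mathbb Z$. No nonzero eigenfrequency lies in $2\pi\mathbb Z$, so the time-one map is ergodic. By Abramov's formula, its entropy is $\alpha$ times that of $P$. Ruelle's inequality then gives a positive Lyapunov exponent almost everywhere.

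Apply Theorem 8 with an integer $\kappa$. The moving frame and the fixed frame then coincide at time one. ∎

We use two results on $C^\infty$ area-preserving diffeomorphisms of a closed oriented surface.

- Those with a transverse homoclinic point of a hyperbolic periodic point are $C^\infty$-dense (Le Calvez and Sambarino, 2022; for the torus, see also Oliveira, 1987).
- Every one with an elliptic periodic point is a $C^\infty$ limit of area-preserving diffeomorphisms with positive metric entropy (Berger and Turaev, 2019).

*Proof of Theorem 11.* Transverse homoclinic orbits persist under $C^1$ perturbations, which gives openness. By Proposition 5, it remains to approximate a given $\rho\in\mathcal F$.

By Lemma 2, $\bar W_\rho$ has a cross-section $\Sigma\cong\mathbb T^2$. In the periodic case we take $\Sigma=\{t=0\}$. The return map $P$ preserves the area form $\nu$ given by the flux of $\rho\bar W_\rho$ through $\Sigma$. Choose a map $P'$ close to $P$ that preserves $\nu$ and has a transverse homoclinic point. Put $Q=P^{-1}\circ P'$.

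Flowing $\Sigma$ for a fixed short time gives a flow box in which the field is $w\,\partial_\tau$ with $w$ constant. Lemma 13 with $f=0$ gives a field $\bar b$ close to $\bar W_\rho$ whose return map is $P\circ Q=P'$. In the periodic case $\tau$ is a multiple of $t$, so $\bar b$ still has the form $(1,b)$.

Transport the product of $\nu$ and flow time along $\bar b$. Because $P'$ preserves $\nu$, this defines a smooth positive invariant volume $m$ on $M$. It tends to $\rho$ as $P'\to P$. After normalization, $(b,m)$ is a transport couple close to $(W_\rho,\rho)$. Theorem 6 gives $\rho'$ close to $\rho$ such that $W_{\rho'}$ is conjugate to $b$. Thus $\rho'$ generates a horseshoe.

For the second claim, an elliptic orbit persists when we first perturb $\rho$ into $\mathcal F$. Repeat the argument with a map $P'$ of positive metric entropy. The conjugacy sends $m$ to $\rho'$, and Ruelle's inequality gives a positive exponent on a set of positive probability. ∎

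### A.5 Finite time steps

*Proof of Proposition 12.* Extend $v$ past time $T$, keeping the bound $\delta$. In the translating case, pass to the moving frame, which preserves distances at each time. Let $\varphi$, $\Sigma$ and $P$ be the cross-section and return map of $\bar W_\rho$. For small $\delta$, the function $\varphi$ increases along trajectories of $v$ at a rate between two fixed positive constants.

By the Smale–Birkhoff construction (Katok and Hasselblatt, 1995, Section 6.5), some iterate $P^N$ has a horseshoe of the following form. There are a chart $(-3,3)^2$ on $\Sigma$ and two disjoint compact strips $R_1,R_2$ in $R=[-1,1]^2$. Each strip is bounded by two curves running from the bottom of $R$ to its top. The map $P^N$ sends each strip into $(-3,3)\times(-1,1)$. It sends one bounding curve strictly to the left of $R$ and the other strictly to the right.

Consider a trajectory of $v$ that starts on $\Sigma$. Its $N$th return point and return time depend continuously on the starting point and starting time. The return takes at most a fixed time $C_1$. By Grönwall's inequality, the return point is within $C\delta$ of the image under $P^N$. For small $\delta$, the strict inclusions above therefore hold for $v$ at every starting time.

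Take a path of starting points and times whose points cross $R$ between its left and right sides. For each $i$, it has a subpath in $R_i$ whose returns again cross $R$ between these sides. Start with such a path at time zero and apply induction. Every word $(i_0,\dots,i_L)\in\{1,2\}^{L+1}$ is then realized by a trajectory whose $jN$th return lies in $R_{i_j}$ for each $j$. With $L=\lfloor T/C_1\rfloor$, all these returns occur in $[0,T]$.

Suppose two of these trajectories stay within a small distance $\epsilon$ on $[0,T]$. Their lifts of $\varphi$ then differ by $O(\epsilon)$. Corresponding return times and return points therefore also differ by $O(\epsilon)$, with constants independent of $T$. If $\epsilon$ is small compared with the distance between $R_1$ and $R_2$, the two words agree. We obtain $2^{L+1}\ge e^{\gamma T}$ separated trajectories, with $\gamma=(\log2)/C_1$.

It remains to check the hypothesis for DICE. By periodicity or translation invariance, the marginals are bounded below and have bounded derivatives, uniformly in time. The right-hand side of (2) thus differs from $\partial_t\rho(t_j)$ by at most $C\Delta t_{\max}$ in $C^1$. Schauder estimates give
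$$
\|\nabla\hat s(t_j)-\nabla s^*(t_j)\|_\infty\le C\Delta t_{\max},
$$
with $C$ independent of $j$ and $T$. Since $\nabla s^*$ is uniformly Lipschitz in time, a bound of the same form holds for the linear interpolant on all of $[0,T]$. ∎
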